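# Multi-Armed Bandits with Waiting-Time Fairness: Three Distinct Limits Can Force Linear Regret, Two Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a robot learn which teammate should receive more work if each teammate has been promised a maximum wait between turns? Claure et al. gave a bandit algorithm that keeps such a promise with logarithmic regret when everyone has the same limit. We study unequal limits, and measure regret against the best schedule that obeys them. We construct teams with three distinct limits on which every algorithm that obeys the limits has linear regret. In our smallest example the limits are 3, 7 and 42, and the first 84 rounds decide permanently who receives the spare turns. Three is the least possible number. If feasible limits take at most two distinct values, or if their reciprocals sum to less than 1/4, then regret $O(\sqrt T)$ is achievable over $T$ rounds. In these two cases we also determine exactly when a logarithmic bound in terms of the reward gaps survives. It fails, for example, for every team of three or more in which two limits are coprime.

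**Keywords:** Multi-Armed Bandits; Fairness; Lower Bounds; Pinwheel Scheduling

## 1 Introduction

A robot that serves several people decides both how much each person receives and how long each must wait. Picture a robot that restocks packing stations, one per round. One packer must be visited every three rounds, another every seven, and the rest only occasionally. After these needs are met some rounds remain, and the robot would like to spend them on whoever turns out to be most productive. Can it learn to do so without ever keeping anyone waiting too long?

Claure, Chen, Modi, Jung and Nikolaidis [4] model teammates as the arms of a bandit, each entitled to a minimum rate $v$. Their strict algorithm reserves a fixed position for each arm in every block of $1/v$ rounds. It therefore bounds the wait between turns as well as the cumulative share. This may matter in practice: they suggest that longer waits partly explain why weaker players in their study lost trust. Their regret bounds have the form $O(\sum_i \ln T/\Delta_i)$, where $\Delta_i$ are the reward gaps, and $O(\sqrt{KT\ln T}+K\ln T)$ in the worst case. They remark that a different rate for each arm should cost no additional regret against an oracle bound by the same constraints.

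We determine how far this extension can go when the waiting guarantee is kept. Arm $i$ has a limit $a_i$ and must be pulled in every $a_i$ consecutive rounds. The table shows how the best possible regret grows with $T$ for the hardest fixed feasible limits. In every row the best arm is unique and all gaps exceed a small constant that depends only on the limits.

| Distinct limits | Regret | Source |
|---|---|---|
| one | $O(\ln T)$ | Claure et al. [4] |
| two | $\Theta(\sqrt T)$ | Theorems 1 and 3 |
| three | $\Theta(T)$ | Theorem 4 |

The main result is the last row. We construct limits under which either of two teammates can receive the spare turns, but the robot cannot move from one arrangement to the other. The second row shows that such a trap is impossible with two distinct limits. We also show that it is impossible, for any number of distinct limits, when $\sum_i 1/a_i<1/4$.

## 2 Background

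### 2.1 Fairness and Waiting Times

Minimum-rate fairness is usually imposed on cumulative counts. Li, Liu and Ji [13] require the rates in the long run. Patil et al. [14] require them at every round, for unequal rates below $1/K$, and obtain UCB-type regret bounds. Ben-Porat and Torkan [3] consider exposure thresholds within fixed phases. Li and Varakantham [12] use a common sliding window in restless bandits.

Meeting unequal waiting limits, without rewards, is the *pinwheel problem* of Holte et al. [5]. A schedule is a sequence of arms. It is **valid** if, for each $i$, every $a_i$ consecutive rounds contain a pull of arm $i$. The integer limits $a_1,\dots,a_K$ are **feasible** if an infinite valid schedule exists. Their **load** is

$$\rho=\sum_{i=1}^K \frac1{a_i}.$$

Feasibility requires $\rho\le1$. This suffices when the limits take two distinct values [6], and $\rho\le5/6$ always suffices [9]. A learner needs more than the existence of a schedule, because it must be able to change schedules as evidence arrives.

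### 2.2 Stochastic Multi-Armed Bandits

There are $K\ge2$ arms and a known horizon $T\ge2$. Pulls of arm $i$ give independent, identically distributed rewards in $[0,1]$ with unknown mean $\mu_i$. The gaps are $\Delta_i=\max_j\mu_j-\mu_i$. An algorithm is **fair** if its schedule $i_1,\dots,i_T$ is valid with probability one. Its regret is

$$Reg_T(\mu)=\max_{W\text{ valid}}\ \sum_{t=1}^T\mu_{W_t}-\mathbb E\sum_{t=1}^T\mu_{i_t}.$$

When all limits equal $1/v$, this benchmark differs from that of [4] by $O(K)$. From here on, $O(\cdot)$ hides universal constants and $O_a(\cdot)$ hides constants that depend only on the limits.

The closest work is that of Hosseini, Abbasi-Yadkori and Vakili [7] on linear bandits under general sliding-window constraints. They give a one-dimensional example in which a lack of feasible transitions causes linear regret. They also obtain $\tilde O(\sqrt T)$ regret by optimistic re-planning, assuming that all viable histories can reach one another. Their results do not say which waiting limits permit learning. Indeed, their assumption fails in the harmless case $a_1=\dots=a_K=K\ge3$, where the order of the arms can never change.

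Blocking bandits [2] impose a minimum time between pulls, and regret there is measured against an approximate benchmark. Zhang and Mo [16] study hard age-of-information limits through constrained online convex optimization.

## 3 Algorithm

Our algorithm is the re-planning scheme of [7], written for independent arms with UCB indices [1] and the doubling rule of [8]. The new ingredient is a proof that changes of plan are possible and cheap. All proofs are in the Appendix.

### 3.1 Re-planning UCB Algorithm

Write $N^W(t,s]$ for the vector of pull counts of a schedule $W$ in rounds $t+1,\dots,s$.

**Definition 1.** The limits have **splicing cost** $C$ if the following holds for every $T$, all valid schedules $A,B$ of length $T$, and every $0\le t\le T$. Some valid schedule $W$ of length $T$ agrees with $A$ on the first $t$ rounds and satisfies

$$\|N^W(t,s]-N^B(t,s]\|_1\le C\qquad\text{for all } t\le s\le T.$$

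> **Algorithm 1: Re-planning UCB**
>
> **Input:** horizon $T$, feasible limits $a_1,\dots,a_K$.
>
> Repeat the following episode until round $T$.
>
> 1. Let $n_i$ and $\hat\mu_i$ be the current count and empirical mean of arm $i$. Set $U_i=\min\{1,\hat\mu_i+\sqrt{\ln T/n_i}\}$, with $U_i=1$ if $n_i=0$.
> 2. Among valid schedules of length $T$ that extend the history, choose $W$ to maximize $\sum_t U_{W_t}$.
> 3. Follow $W$ until the count of some arm $i$ reaches $\max\{1,2n_i\}$.

The previous plan is always available in step 2, so the algorithm is well defined and fair.

**Theorem 1.** *Suppose that the limits are feasible and that one of the following holds.*

*(a) They take at most two distinct values.*

*(b) Their load satisfies $\rho<1/4$.*

*Then they have splicing cost $C=O(K^4+K^2\max_i a_i)$ in case (a), and $C=10K/(1-4\rho)$ in case (b). For every instance, Algorithm 1 satisfies*

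$$Reg_T\le 6\sqrt{KT\ln T}+O(CK\ln T).$$

*A fair variant that re-plans at doubling times satisfies $Reg_T=O_a(\sqrt T)$.*

Thus the leading worst-case term of [4] survives in both cases, with a constant that does not depend on the limits.

### 3.2 Aligned Limits

With equal limits, the oracle needs to know only which arm is best. It gives every other arm its minimum. The next definition describes when this remains possible.

**Definition 2.** The limits are **aligned** if, for every arm $b$, some infinite valid schedule pulls each arm $i\ne b$ exactly once in every $a_i$ consecutive rounds.

Feasible limits are aligned when they are all equal, and also when $K=2$. If $K\ge3$ and two limits are coprime, they are not aligned. To see this, take $b$ to be a third arm. The two exact periods must then collide, by the Chinese remainder theorem.

**Theorem 2.** *Under the assumptions of Theorem 1, if the limits are aligned, then Algorithm 1 also satisfies*

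$$Reg_T\le\sum_{i:\Delta_i>0}\frac{32\ln T}{\Delta_i}+O(CK\ln T).$$

## 4 Lower Bounds

We now show that alignment is necessary in Theorem 2, and that "two" cannot be replaced by "three" in Theorem 1. Both bounds apply to randomized algorithms that know the horizon.

### 4.1 Limits That Are Not Aligned

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that the limits are not aligned. There are constants $c,\gamma>0$, depending only on the limits, such that for all sufficiently large $T$ every fair algorithm has*

$$Reg_T\ge c\sqrt T$$

*on some Bernoulli instance with a unique best arm and all other gaps at least $\gamma$.*

For example, limits $(4,4,4)$ permit logarithmic regret when the gaps are bounded below, and limits $(3,4,4)$ do not. When the deadlines of two weak teammates collide, one of them must be served early. The oracle decides which one by comparing their means, and that comparison can be difficult even when the best teammate is obvious.

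### 4.2 Three Distinct Limits

Fix an integer $q\ge2$ and put

$$x=q+1,\qquad y=q^2+q+1,\qquad L=qxy.$$

The team has an arm $X$ with limit $x$, an arm $Y$ with limit $y$, and $(q-1)xy$ further arms with limit $L$. Its load is $1-1/L$, so one round in $L$ is spare.

For $q=2$ the limits are 3, 7, and twenty-one copies of 42. Repeating either of the following blocks gives a valid schedule, with the dots filled by the twenty-one arms in rotation.

```
P:  Y . X . . X . Y X . . X . X     (X gets the spare turns)
Q:  X Y . X . .                     (Y gets the spare turns)
```

For $\Delta\in(0,1)$, let $\mu^X$ be the Bernoulli instance in which $X$ has mean $(1+\Delta)/2$ and all other arms have mean $(1-\Delta)/2$. Define $\mu^Y$ in the same way.

**Theorem 4.** *For every $q\ge2$ these limits are feasible, and every fair algorithm satisfies*

$$Reg_T(\mu^X)+Reg_T(\mu^Y)\ \ge\ (1-\Delta)^{2L}\,\frac{\Delta T}{(q-1)L}-O_a(1).$$

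*When $q=2$, the numbers of pulls of $(X,Y)$ in any valid schedule are, up to $O(1)$, either*

$$\Big(\frac T3+\frac T{42},\ \frac T7\Big)\qquad\text{or}\qquad\Big(\frac T3,\ \frac T7+\frac T{42}\Big),$$

*and the first 84 rounds determine which.*

For $q=2$, tossing a coin between P and Q before seeing any reward gives a regret sum of $\Delta T/42+O(1)$. On these two instances, therefore, the coefficient of $T$ achieved by any learner is at least $(1-\Delta)^{84}$ times that of the coin. This factor tends to 1 as $\Delta\to0$.

## 5 Discussion

The remark of Claure et al. about unequal rates can be read in several ways. Our results do not contradict it if the oracle must use the learner's reserved slots, or if only cumulative shares are constrained. It fails if the constraint is the waiting guarantee that their strict algorithm provides. The logarithmic bound can then fail with two distinct limits, and every sublinear bound can fail with three.

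The linear regret does not come from a shortage of observations. Every arm is sampled at a constant rate, so the robot soon knows who is best. By then, the limits prevent it from acting on that knowledge. Nor is the example peculiar to short limits, since its smallest limit $q+1$ can be arbitrarily large.

### 5.1 Limitations

The threshold in the number of distinct limits is exact, but we have not found the threshold in load. The infimum of the loads at which linear regret can be unavoidable lies between $1/4$ and $41/42$. Our smallest example has 23 arms, and we do not know the smallest possible team. The loss per round in our examples is small, because few rounds are spare.

The upper bounds concern regret and not running time. For general limits, even deciding feasibility is NP-hard [10]. We have not optimized the splicing costs. We also treat the limits as inviolable, and make no claim about how people would perceive these schedules.

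## 6 Conclusion

We asked how far the guarantees of rate-constrained UCB extend when teammates have different waiting limits. With at most two distinct feasible limits, or with load below $1/4$, square-root regret is achievable, and a logarithmic gap-dependent bound holds exactly when the limits are aligned. With three distinct limits, a fair robot may have to assign all future spare turns before it has learned who should receive them.

# Appendix

## A.1 Notations

Put $p=\max_i a_i$ and $\sigma=1-\rho$. Intervals are sets of consecutive rounds. A *window* of arm $i$ is an interval of $a_i$ rounds inside $[1,T]$. Validity is preserved by reversing time.

On an interval $I$, every valid schedule pulls arm $i$ at least $\lfloor |I|/a_i\rfloor$ times. These minima account for all but at most $\sigma|I|+K$ of the rounds. Hence any two valid schedules satisfy

$$\|N^A(I)-N^B(I)\|_1\le2(\sigma|I|+K).\tag{1}$$

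## A.2 Auxiliary Theorems and Lemmas

We use the following standard facts [11].

* **Hoeffding's inequality.** The average of $n$ independent $[0,1]$ variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.
* **Two-point bound.** If $R,R'\ge0$ and $R+R'\ge r$, then $\mathbb E_{\mathbb P}R+\mathbb E_{\mathbb P'}R'\ge r\,(1-\mathrm{TV}(\mathbb P,\mathbb P'))$.
* **Divergence bounds.** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If two Bernoulli instances differ in one arm, with means $m$ and $m'$, their $T$-round histories satisfy $\mathrm{KL}\le T(m-m')^2/(m'(1-m'))$.

**Lemma 1.** *Suppose the limits have splicing cost $C$, and let $U\in[0,1]^K$. Let $W$ maximize the total $U$-reward among valid length-$T$ extensions of a history of length $t$. Then for every valid $B$ of length $T$ and every $s\in[t,T]$,*

$$\langle U,N^W(t,s]\rangle\ge\langle U,N^B(t,s]\rangle-2C.$$

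*Proof.* Splice from $W$ to $B$ at time $t$, and from the result back to $W$ at time $s$. The new schedule extends the history. Its $U$-reward after time $t$ is at least $\langle U,N^B(t,s]\rangle+\langle U,N^W(s,T]\rangle-2C$. This cannot exceed the $U$-reward of $W$ after time $t$. ∎

### A.2.1 Splicing under a light load

**Lemma 2.** *If $\rho<1/4$, the limits have splicing cost $10K/(1-4\rho)$.*

*Proof.* In each of $A$ and $B$, choose for every arm an inclusion-minimal set of its pulls that meets all of its windows. Call these pulls *essential*. Any $a_i$ consecutive rounds contain at most two essential pulls of arm $i$, since the middle one of three could be dropped. Let $c(s)\in\{0,1,2\}$ count the essential pulls of $A$ and $B$ in round $s$. For every interval $I$,

$$\sum_{s\in I}c(s)\le4\rho|I|+4K.$$

As in the rising sun lemma, choose $u\in[t,T]$ to maximize $\sum_{t<s\le u}(c(s)-1)$. The maximum is nonnegative, so $u-t\le4K/(1-4\rho)$. By maximality,

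$$\sum_{u<s\le d}c(s)\le d-u\qquad\text{for all }u\le d\le T.\tag{2}$$

For each arm that has an essential pull in $A$ after $u$, take the first such pull. List their times as $d_1<d_2<\cdots$. By (2), at least $k$ rounds in $(u,d_k]$ are inessential for $B$.

Let $W$ follow $A$ through round $u$ and $B$ afterwards, with one change for each $k$: the $k$-th inessential round of $B$ after $u$ goes to the arm that $A$ pulls at $d_k$.

A window inside $[1,u]$ is served as in $A$. A window inside $(u,T]$ is served by an essential pull of $B$. Any other window contains an essential pull of its arm in $A$. Either that pull occurs by round $u$, or the window contains the corresponding interval $(u,d_k]$. In both cases the window is served, so $W$ is valid.

After time $t$, the schedules $W$ and $B$ differ in at most $u-t+K\le5K/(1-4\rho)$ rounds. Each such round adds at most 2 to the $\ell_1$ distance. ∎

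### A.2.2 Splicing with two distinct limits

Divide the arms into two nonempty classes, where class $j$ has $k_j$ arms with limit $p_j$. We allow $p_1=p_2$. The *pattern* of a schedule is its sequence of classes, and a *$j$-slot* is a round given to class $j$.

A pattern is *admissible* if every $p_j$ consecutive rounds contain at least $k_j$ $j$-slots, for $j=1,2$. Valid schedules have admissible patterns. Conversely, serving each class in a fixed cyclic order turns an admissible pattern into a valid schedule.

Put $\alpha=k_1/p_1$ and $\beta=1-k_2/p_2$, so that $\beta-\alpha=\sigma$. When $\sigma>0$, put

$$D=\lceil(K^2+4K)/\sigma\rceil.$$

The next proof uses minima and maxima of height functions, a device familiar from tilings [15].

**Lemma 3.** *Let $\sigma>0$, and take two admissible patterns of length $D+2p$. There is an admissible pattern consisting of the first $p$ letters of the first, a connector of $D$ letters, and the last $p$ letters of the second. The number of 1-slots in the connector can be given any residue modulo $k_1k_2$.*

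*Proof.* Encode a pattern by its cumulative number of 1-slots, an integer function $F$ on $[-p,D+p]$ defined up to an additive constant. Admissibility says that, wherever the terms are defined,

$$0\le F(s+1)-F(s)\le1,\qquad F(s+p_1)-F(s)\ge k_1,\qquad F(s+p_2)-F(s)\le p_2-k_2.$$

Call such an $F$ a *height function*. Each condition bounds a difference of two values, so height functions are closed under pointwise minimum and maximum. They also satisfy

$$\alpha h-K\le F(s+h)-F(s)\le\beta h+K\qquad(h\ge0).\tag{3}$$

For every $\theta\in[\alpha,\beta]$, the function $\lfloor\theta s\rfloor$ is a height function.

The interval $[\alpha D+2K,\ \beta D-2K]$ has length at least $K^2$. Choose an integer $m$ in it with the required residue. Encode the given patterns by $F$ and $G$, normalized so that $F(0)=0$ and $G(D)=m$. Put

$$H_\alpha(s)=\lfloor\alpha s\rfloor+K,\qquad H_\beta(s)=\lfloor\beta s\rfloor-K.$$

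By (3) and integrality, $H_\beta\le F\le H_\alpha$ for $s\le0$, and $H_\alpha\le G\le H_\beta$ for $s\ge D$. Therefore the height function

$$\min\Big\{\max\{F,\min\{H_\beta,G\}\},\ \max\{H_\alpha,G\}\Big\}$$

equals $F$ for $s\le0$ and equals $G$ for $s\ge D$. Its connector has $m$ 1-slots. ∎

**Lemma 4.** *For every valid $A$ and every $t$, some valid $A'$ has the same pattern, agrees with $A$ through round $t$, and serves each class cyclically afterwards.*

*Proof.* Order each class by the time of its arms' last pulls up to $t$, earliest first, using time 0 for an arm not yet pulled. After round $t$, serve the class cyclically in this order.

Only windows that cross $t$ need checking. Suppose the $k$-th arm has no pull in such a window up to time $t$. Then none of the first $k$ arms has one. Since $A$ serves them all in the window, the window contains at least $k$ slots of their class after $t$. The $k$-th of these serves the $k$-th arm in $A'$. ∎

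**Lemma 5.** *Feasible limits with at most two distinct values have splicing cost $O(K^4+K^2p)$.*

*Proof.* If $\sigma=0$, take $W=A$ and apply (1). Otherwise put

$$u=t+2p+(K^2+1)D+K^2(p+1).$$

Since $\sigma D\le K^2+4K+1$,

$$\sigma(u-t+D+2p)=O(K^4+K^2p).\tag{4}$$

If $T<u+D+2p$, then $W=A$ again works by (1). So assume $T\ge u+D+2p$.

Let $A'$ be given by Lemma 4. By the same lemma in reverse time, let $B'$ be a valid schedule with the pattern of $B$ that equals $B$ after $u$ and is cyclic on $[1,u]$.

Number the $j$-slots of any schedule $1,2,\dots$. There are bijections $\pi_j,\pi'_j$ from the residues modulo $k_j$ to class $j$ with these properties. After round $t$, $A'$ gives $j$-slot $m$ to $\pi_j(m)$. Up to round $u$, $B'$ gives $j$-slot $m$ to $\pi'_j(m)$. Fix a list of at most $k_j^2$ swaps that turns $\pi_j$ into $\pi_j'$, where each swap exchanges the values at two consecutive residues.

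A *passing place* for class $j$ is a set of $k_j+2$ consecutive $j$-slots whose first and last are at most $p_j$ rounds apart. Call class $j$ *mobile* if $B$ has a passing place for it in the interval $J=(D+p,\ T-D-p]$. Note that $|J|\ge p+1$.

**First we build the pattern of $W$.** Take the following pieces in order.

1. The pattern of $A$ on $[1,t+p]$.
2. $K^2$ blocks of length $p+1$, each copied from the pattern of $B$ inside $J$. For each mobile class $j$, we set aside $k_j^2$ of these as copies of a block containing a passing place. The others are arbitrary.
3. The pattern of $B$ on $(u-p,T]$.

Every piece has length at least $p$. On each side where it is to be joined, it extends by at least $D+p$ letters in the pattern it came from. We can therefore join consecutive pieces by the connectors of Lemma 3. The result has length $T$. It is admissible, because each window lies within one piece or within one of the patterns supplied by that lemma.

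Choose the residues of the connectors from left to right. Assign each swap of a mobile class $j$, in order, to a separate copy of its passing place. Choose the preceding connector so that the last two slots of that passing place have the two residues to be swapped. Choose the final connector so that the number of 1-slots in $[1,u-p]$ agrees with that of $B$ modulo $k_1k_2$. Every later $j$-slot then has the same index modulo $k_j$ as in $B'$.

**Next we assign the arms.** Follow $A$ through round $t$. Afterwards, assign the $j$-slots using a bijection that starts as $\pi_j$. When a passing place assigned to a swap ends in slots $m,m+1$, apply the swap from slot $m$ onward. After round $u$, let each mobile class follow $B$. A class that is not mobile keeps $\pi_j$ to the end.

**Now we check validity.** On $[1,t+p]$, $W$ agrees with $A'$. A class that is not mobile is cyclic after $t$, so all of its windows are served.

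A mobile class agrees with $B'$ on $(u-p,T]$. Its remaining windows lie in $(t,u]$, and each contains at least $k_j$ consecutive $j$-slots. Under the changing bijection, the indices of an arm's successive slots differ by at most $k_j$, with one exception at each swap. The arm moved from $m$ to $m+1$ has successive slots $m-k_j$ and $m+1$. These are the ends of a passing place, so no window fits strictly between them. Thus $W$ is valid.

**Finally we bound the cost.** By (1) and (4), subintervals of $(t,u]$ and of the last $D+2p$ rounds contribute $O(K^4+K^2p)$. On $(u,\ T-D-2p]$, the schedules $W$ and $B$ have the same pattern and agree on the mobile classes.

Suppose class $j$ is not mobile. Then $B$ gives any $k_j$ consecutive $j$-slots in this interval to distinct arms. Otherwise some arm would be missing from them. Its neighbouring pulls would lie in $J$, be at most $p_j$ rounds apart, and produce a passing place. So both schedules serve this class cyclically on the interval, and their counts on any subinterval differ by at most one per arm. ∎

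## A.3 Proof for Theorems 1 and 2

### A.3.1 Notations

Lemmas 2 and 5 give the stated splicing costs, and we may take $C\ge K$. Let $M$ be the number of episodes. Each arm ends at most $1+\log_2T$ episodes, so $M=O(K\ln T)$.

Apply Hoeffding's inequality to the first $n$ rewards of each arm, for each $n\le T$. With probability at least $1-2K/T$, every episode has

$$\mu_i\le U_i\le\mu_i+2\sqrt{\ln T/n_i}\qquad\text{for all }i,\tag{5}$$

where the upper bound is void if $n_i=0$. The complementary event contributes at most $2K$ to the regret. In the analysis of Algorithm 1 we therefore assume (5).

### A.3.2 Main Proof

**First we prove the worst-case bound.** Apply Lemma 1 in each episode, with $B$ the oracle's schedule. Since $U\ge\mu$, the regret is at most

$$2CM+\sum_{t=1}^T(U_{i_t}-\mu_{i_t}),$$

where each term uses the index of its episode. For $n\ge2$, the $n$-th pull of arm $i$ occurs in an episode with $n_i\ge n/2$. It contributes at most $2\sqrt{2\ln T/n}$. If arm $i$ is pulled $N_i$ times in total, the sum is at most

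$$K+\sum_i4\sqrt{2N_i\ln T}\le K+6\sqrt{KT\ln T}.$$

**Next we remove the logarithm.** Begin with any valid plan, and re-plan as in step 2 after rounds $t=p,2p,4p,\dots$. Use as $U_i$ the average of the first $\lfloor t/a_i\rfloor$ rewards of arm $i$, which validity guarantees have been observed. Then $\mathbb E\|U-\mu\|_\infty=O_a(t^{-1/2})$. By Lemma 1, the regret between $t$ and the next re-planning time is at most $2C+2t\|U-\mu\|_\infty$. Summing gives $O_a(\sqrt T)$ and completes Theorem 1.

**Now suppose that the limits are aligned.** Consider an episode $I$ of Algorithm 1, with plan $W$. Put

$$e_i=N_i^W(I)-\lfloor|I|/a_i\rfloor\ge0.$$

The oracle also pulls arm $i$ at least $\lfloor|I|/a_i\rfloor$ times in $I$, so the regret of the episode is at most $\sum_i\Delta_ie_i$.

Let $b$ maximize $U_b$. The schedule for $b$ in Definition 2 pulls each $i\ne b$ at most $\lfloor|I|/a_i\rfloor+1$ times in $I$. Comparing with it through Lemma 1 gives

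$$\sum_i(U_b-U_i)e_i\le2C+K.$$

If $\Delta_i>0$ and $n_i\ge16\ln T/\Delta_i^2$, then (5) gives $\Delta_i\le2(U_b-U_i)$. Such arms together contribute at most $4C+2K$ per episode. The episodes that begin with $n_i<16\ln T/\Delta_i^2$ contain at most $32\ln T/\Delta_i^2$ pulls of arm $i$ in total. Hence

$$Reg_T\le\sum_{i:\Delta_i>0}\frac{32\ln T}{\Delta_i}+(4C+2K)\,O(K\ln T)+2K,$$

which proves Theorem 2. ∎

## A.4 Proof for Theorem 3

### A.4.1 Notations

Fix an arm $b$ for which the condition of Definition 2 fails. In this section, vectors are indexed by the arms other than $b$, and $\mathbf e_j$ is the $j$-th unit vector.

Form a directed graph whose vertices are the valid schedules of length $p$. An edge deletes the first pull and appends a new one. Valid schedules correspond to walks in this graph. Let $\mathcal F$ be the finite set of frequency vectors of its simple cycles, and define

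$$\phi(w)=\min_{f\in\mathcal F}\langle w,f\rangle.$$

Every walk decomposes into simple cycles and a path of bounded length, and every cycle can be repeated. So, uniformly over $w\in[0,1]^{K-1}$,

$$\min_{W\text{ valid}}\langle w,N^W(0,T]\rangle=T\phi(w)+O_a(1).\tag{6}$$

### A.4.2 Main Proof

**First we show that $\phi(\mathbf e_j)=1/a_j$.** Validity gives $\phi(\mathbf e_j)\ge1/a_j$. We need a valid schedule in which arm $j$ has exactly this frequency.

In case (a), use the pattern with height function $\lfloor\alpha s\rfloor$ if $j$ is in class 1, and $\lfloor\beta s\rfloor$ if it is in class 2. Serve both classes cyclically.

In case (b), give arm $j$ the multiples of $a_j$, and number the remaining rounds consecutively. Any $a_i$ consecutive rounds contain at least $\lfloor a_i/2\rfloor$ remaining rounds. Let $r_i$ be the largest power of two that is at most $a_i/2$. Then $\sum_{i\ne j}1/r_i\le4\rho<1$. Choosing greedily in increasing order of $r_i$ gives pairwise disjoint residue classes modulo the $r_i$. Assign the remaining rounds by these classes, and give unused rounds to any arm other than $j$.

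**Next we find two competing schedules.** A cycle with $f_j=1/a_j$ for all $j\ne b$ would satisfy Definition 2 for $b$. No such cycle exists, so

$$\phi(1,\dots,1)>\sum_{j\ne b}\phi(\mathbf e_j).$$

By continuity, $\phi$ is not linear on the open positive orthant. If its minimizer were unique at every point there, that minimizer would be locally constant and hence constant. So some strictly positive $w$ has two minimizers $f,f'$, with $\kappa=f'_j-f_j>0$ for some $j$.

Scale $w$ so that its entries are at most $1/4$, and put $\gamma=\min_iw_i/2$.

**Now we compare two instances.** Let $\varepsilon=1/(8\sqrt T)$, with $T$ large enough that $\varepsilon\le\gamma$. Put $w^\pm=w\pm\varepsilon\mathbf e_j$. In instance $\mu^\pm$, arm $b$ has mean $3/4$ and arm $i\ne b$ has mean $3/4-w_i^\pm$. All means lie in $[3/8,3/4]$, and all gaps other than that of $b$ are at least $\gamma$. Moreover,

$$\phi(w^+)+\phi(w^-)\le\langle w^+,f\rangle+\langle w^-,f'\rangle=2\phi(w)-\kappa\varepsilon.$$

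Let $R^\pm\ge0$ be the regrets of a valid schedule $W$ on the two instances. By (6),

$$R^++R^-\ge2\langle w,N^W(0,T]\rangle-T\phi(w^+)-T\phi(w^-)-O_a(1)\ge\kappa\varepsilon T-O_a(1).$$

The two histories have $\mathrm{KL}\le T(2\varepsilon)^2/(3/16)=1/3$, so $\mathrm{TV}<1/2$. By the two-point bound, one of the instances has regret at least $\kappa\sqrt T/32-O_a(1)$. ∎

## A.5 Proof for Theorem 4

### A.5.1 Notations

In this section, $O(1)$ denotes constants that depend only on $q$. We may assume $T\ge2L$. Put $g=qx$. We use the identities

$$y=g+1,\qquad L=gy,\qquad qy+1=x(q^2+1),\qquad xy=q^3+2y-1.$$

Call a round *marked* if $X$ or $Y$ is pulled. Every $L$ consecutive rounds must contain all $(q-1)xy$ other arms. Hence

$$\text{every $L$ consecutive rounds contain at most $xy=L/q$ marked rounds.}\tag{7}$$

A schedule has a *lock at $u$* if $u,u+y,\dots,u+gy$ are the times of consecutive pulls of $Y$. Write $N_X,N_Y$ for the total numbers of pulls of $X,Y$.

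### A.5.2 Main Proof

**First we construct two valid schedules.** The marks of schedule P have period $qy$. Pull $Y$ at the multiples of $y$, and pull $X$ at the residues

$$kx-1\pmod{qy},\qquad k=0,1,\dots,q^2.$$

Successive pulls of $X$ are $x$ or $x-1$ rounds apart. They never collide with $Y$, since $kx\equiv1\pmod y$ requires $k\equiv q^2+1\pmod y$. Each period has $q^2+1+q=y$ marked rounds.

The marks of schedule Q have period $g$. Pull $X$ at the multiples of $x$, and pull $Y$ at the rounds congruent to 1 modulo $g$. Each period has $x$ marked rounds.

In both schedules, every $L$ consecutive rounds contain exactly $(q-1)xy$ unmarked rounds. Serving the other arms cyclically in those rounds makes both schedules valid. Their counts are

$$N_X=\frac Tq-\frac Ty+O(1)\ \text{ in P},\qquad N_Y=\frac Ty+\frac TL+O(1)\ \text{ in Q}.\tag{8}$$

**Next we show that a lock cannot be left.** Suppose a valid schedule has a lock at $u$, with $u+2L\le T$. We claim that it has a lock at $u+y$.

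Shift time so that $u=0$. For $1\le i\le g$, call the rounds strictly between $(i-1)y$ and $iy$ the $i$-th *wait*. A wait has $qx$ rounds, so it contains at least $q$ pulls of $X$. Call it *heavy* if it contains more.

Any $q$ consecutive waits, together with their endpoints, span $qy+1=x(q^2+1)$ rounds. They therefore contain at least $q^2+1$ pulls of $X$, and one of them is heavy.

Let $j$ be the last heavy wait, so that $g-q+1\le j\le g$. Put $k=j+x-g$, which lies between 2 and $x$. Consider the $L$ rounds

$$I=[ky,\ (j+x)y-1].$$

Suppose the claim is false. Then the next pull of $Y$ after $gy$ occurs by time $(g+1)y-1$. We count three disjoint sets of marked rounds in $I$.

* *Pulls of $Y$.* There are $g-k+1$ at the times $ky,\dots,gy$. For $1\le i\le k$, the $i$-th later pull occurs by time $(g+i)y-1$, and so lies in $I$. The total is at least $g+1=y$.
* *Pulls of $X$ in waits $k+1,\dots,j$.* There are $g-x=q^2-1$ of these waits, and the last is heavy. The other $q^2-2$ include at least $q-1$ heavy waits, because $q^2-2\ge q(q-1)$. The total is at least $q(q^2-1)+q=q^3$.
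* *Pulls of $X$ in $[jy,(j+x)y-1]$.* This interval has $xy$ rounds, so there are at least $y$.

Thus $I$ contains at least $q^3+2y=xy+1$ marked rounds. This contradicts (7) and proves the claim.

By time reversal, a lock at $u>L$ implies a lock at $u-y$. Let $E$ be the event that the first $2L$ rounds contain a lock. There are two cases.

* On $E$, the lock propagates to within $O(1)$ rounds of the horizon, so
$$N_Y=T/y+O(1).\tag{9}$$
* Outside $E$, there is no lock anywhere, since any lock would propagate back into the first $2L$ rounds.

**Now we count the pulls of $Y$ when there is no lock.** For an interval $I$ of a valid schedule, let $m(I)$ count its marked rounds and $n(I)$ its pulls of $Y$. Let $\ell(I)$ count its blocks of $q$ consecutive unmarked rounds. No longer unmarked block is possible, because $X$ has limit $q+1$.

Apart from $O(1)$ rounds, $I$ divides into pieces that begin with a pull of $X$ and end just before the next one. Consider $q$ times the number of marks in a piece, minus its length.

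* If the piece has no $Y$ and has length $q+1$, this quantity is $-1$. These are the pieces counted by $\ell$.
* If the piece has no $Y$ and is shorter, the quantity is at least 0.
* If the piece has $r\ge1$ pulls of $Y$, the quantity is at least $q(1+r)-(q+1)\ge(q-1)r$.

Therefore

$$q\,m(I)-|I|\ge(q-1)n(I)-\ell(I)-O(1).$$

At most $q-1$ pieces of the first kind can occur without an intervening $Y$. Indeed, $q$ of them and the following $X$ would span at least $qx+1=y$ rounds. So $\ell(I)\le(q-1)n(I)+O(1)$. By (7), we also have $q\,m(I)-|I|\le O(1)$. These three inequalities together give

$$m(I)=|I|/q+O(1),\qquad \ell(I)=(q-1)n(I)+O(1).\tag{10}$$

Consider the intervals of length $L$ whose starting points have a fixed residue modulo $L$. They are disjoint and adjacent. By (7) and (10), only $O(1)$ of them have fewer than $L/q$ marks. Summing over the residues, all but $O(1)$ intervals of length $L$ have exactly $L/q$ marks.

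If the intervals starting at $s$ and at $s+1$ both have this many, then rounds $s$ and $s+L$ are either both marked or both unmarked. Hence $[1,T]$ splits into $O(1)$ intervals, on each of which the marking has period $L$. On each such interval $I$,

$$\ell(I)=h|I|/L+O(1)\qquad\text{for some integer }h.$$

If there is no lock, the first and last of any $g+1$ consecutive pulls of $Y$ are at most $L-1$ rounds apart. So $n(I)\ge g|I|/(L-1)-O(1)$. By (10), either $|I|=O(1)$ or $h>(q-1)g$, and in the second case $h\ge(q-1)g+1$. Using (10) again and summing over the intervals, outside $E$ we have

$$N_Y\ge\frac Ty+\frac{T}{(q-1)L}-O(1).\tag{11}$$

Also $N_X+N_Y=T/q+O(1)$ by (10). For $q=2$, this equation, (9), (11) and $N_X\ge T/3-1$ give the two alternatives stated in the theorem.

**Finally we bound the regret.** Let $\mathbb P_X$ and $\mathbb P_Y$ be the laws of the algorithm's history on the two instances.

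On $\mu^X$, the expected reward of a schedule is $(1-\Delta)T/2+\Delta N_X$. Outside $E$, (8), (10) and (11) show that $N_X$ is at least $T/((q-1)L)-O(1)$ below its value in P. No valid schedule has negative regret, so

$$Reg_T(\mu^X)\ge\mathbb P_X(E^c)\,\frac{\Delta T}{(q-1)L}-O(1).$$

On $\mu^Y$, comparing (9) with schedule Q gives

$$Reg_T(\mu^Y)\ge\mathbb P_Y(E)\,\frac{\Delta T}{L}-O(1).$$

Run the algorithm on both instances with the same internal randomness. While the histories agree, the next rewards can be coupled to agree with probability at least $1-\Delta$. The event $E$ depends only on the first $2L$ rounds, so

$$\mathbb P_X(E^c)+\mathbb P_Y(E)\ge(1-\Delta)^{2L}.$$

Adding the two regret bounds proves the theorem. ∎
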